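\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mlw}{\mathrm{MLW}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Deterministic Mechanism Design for Exchange Markets without Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the exchange market model of Zheng, Cheng, Xu and Deng, agents with public budgets, public endowments and private valuations trade a divisible resource under prices and limits set by a manager. These authors gave a randomized truthful mechanism that needs no subsidy and approaches $1/2$ of the optimal market liquid welfare in large markets. In general markets they reached $1/2$ with subsidies, and asked whether a constant ratio is possible without them.

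We give one deterministic, truthful and subsidy-free mechanism for both settings. For positive valuations, and up to a factor $1+\eps$ for any chosen $\eps>0$, its ratio is $3/4-2\theta$ in large markets with parameter $\theta\le 1/4$, and $(1-\gamma)/2$ in every market, where $\gamma$ is the largest share of the resource held by one agent. Among truthful subsidy-free mechanisms, the constant $3/4$ is optimal even with randomization, the constant $1/2$ is optimal without randomization, and no ratio above $1-\gamma$ is possible. The open question thus has a negative answer in general and a positive answer whenever $\gamma$ is bounded away from $1$. Finally, if truthfulness is required only against truthful opponents, then under the model's worst-case utilities the best ratio in large markets with distinct valuations is $1-\Theta(\sqrt\theta)$.
\end{abstract}

\section{Introduction}

The manager of a market for bandwidth, data or securities can quote prices and impose position limits, but the participants decide whether to trade. Each of them may end up on either side of the market, and each has a limited amount of money. A manager who wants the resource to reach those who can use it best must therefore elicit their valuations with weak instruments, and preferably without paying for the trades herself.

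Zheng, Cheng, Xu and Deng~\cite{ZCXD} turned this task into a mechanism design problem whose objective is \emph{market liquid welfare}. They call a mechanism \emph{profitable} if it never runs a deficit. Their Theorem~1 gives a randomized, truthful and profitable mechanism whose ratio tends to $1/2$, with high probability, as the market becomes large. Their Theorem~2 gives the ratio $1/2$ in all markets at the cost of a subsidy. They leave open whether truthfulness, profitability and a constant ratio are compatible in general markets. In this paper we determine the best ratio in the large market limit, and we determine the best ratio in general markets, as a function of the largest endowment, up to a factor of two.

\subsection{Our Contributions}

Throughout, valuations are positive, and budgets and endowments are public. We write $\theta$ for the large market parameter of~\cite{ZCXD} and $\gamma$ for the largest share of the resource initially held by one agent. Our results are as follows.
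\begin{itemize}
\item We design a deterministic, truthful and profitable clock mechanism with ratio $(3/4-2\theta)/(1+\eps)$ in large markets with $\theta\le1/4$, for any $\eps>0$ (Theorem~\ref{thm:clock}). This raises the limit $1/2$ in~\cite[Theorem~1]{ZCXD} to $3/4$ and removes the randomization. No truthful and profitable mechanism, even a randomized one, exceeds $3/4$ (Theorem~\ref{thm:upper}). If valuations are distinct, we may take $\eps=0$, and then all agents face the same price.

\item The same mechanism has ratio $(1-\gamma)/(2+2\eps)$ in every market, however unequal the budgets are. For small $\gamma$ this nearly recovers the ratio of~\cite[Theorem~2]{ZCXD} with no subsidy. We show that truthful and profitable mechanisms cannot exceed $1-\gamma$, and that deterministic ones cannot exceed $1/2$ however small $\gamma$ is (Theorem~\ref{thm:upper}). This answers the open question and identifies concentrated ownership as the only obstacle to a constant ratio.

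\item The second mechanism of~\cite{ZCXD} is truthful in the weaker, \emph{ex post} sense, in which the other agents are assumed to report truthfully. Under this notion we give a deterministic, profitable, uniform price mechanism with ratio $1-2\sqrt\theta-\theta$ in large markets with distinct valuations (Theorem~\ref{thm:ration}). The order $\sqrt\theta$ of the loss is optimal (Theorem~\ref{thm:upper}). Unlike the clock mechanism, this one relies on the model's assumption that agents evaluate a report by its worst outcome.
\end{itemize}

\subsection{Related Work}

\subsubsection*{Liquid Welfare.}
Dobzinski and Paes Leme~\cite{DPL} introduced liquid welfare. For the auction of a divisible good with public budgets, they achieved the ratio $1/2$ and proved an upper bound of $3/4$. Our bound of $3/4$ adapts their monotonicity argument to large markets with free trade. Lu and Xiao~\cite{LX} achieved $(\sqrt5-1)/2$ by letting a bidder spend only part of her budget at the base price, and our quotas borrow this idea. In these auctions the supply belongs to the auctioneer, so there are no sellers to pay.

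\subsubsection*{Markets without Deficits.}
Letting an excluded trader set the price goes back to McAfee~\cite{McA}, and Segal-Halevi et al.~\cite{SHA} do so with a single price. Loertscher and Marx~\cite{LM} give a deficit-free mechanism of this kind for agents who may buy or sell and have known maximum demands. Our truthfulness proof follows the pattern of deferred-acceptance clock auctions~\cite{MS}. The closest precedent for our guarantee in general markets is due to Blumrosen and Dobzinski~\cite{BD14}. Their randomized prior-free mechanism obtains a constant fraction of the social welfare when nobody holds more than a third of a divisible good. They allow concave valuations but have no budgets, and they point out that some restriction on ownership is needed.

\subsubsection*{Bilateral Trade.}
A price equal to the median of the seller's distribution yields half of the optimal welfare, and no deterministic price based on that distribution alone does better~\cite{BD21}. Our constant $1/2$ has the same origin. Babaioff, Nisan and Shaulker~\cite{BNS} show that dominant-strategy mechanisms without deficit have no constant welfare ratio under correlated values. This is the counterpart, for enforced allocations, of the case $\gamma=1$ of our bound $1-\gamma$, and it also uses a geometric sequence of values. In the present model, upper bounds must additionally cover mechanisms that leave the allocation undetermined. Such ambiguity is known to help against agents who maximize their worst case~\cite{DKM}, and Theorem~\ref{thm:ration} is an instance of this effect.

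\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:clock} presents the clock mechanism and Section~\ref{sec:ration} the ex post mechanism. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:con} lists what remains open.

\section{Model}\label{sec:model}

We use the model of~\cite{ZCXD}. Agent $i\in[n]$ has a public endowment $\Gamma_i\ge0$, a public budget $B_i\ge0$ and a private valuation $v_i>0$ per unit. For a vector $w$ and a set $Q$ of agents, let $w(Q)=\sum_{i\in Q}w_i$. We assume that some budget and some endowment are positive, since otherwise it is optimal to forbid trade. We choose the unit so that $\Gamma([n])=1$, and let $\gamma=\max_i\Gamma_i$.

\subsubsection*{Exchange Constraints.}
Each agent reports a number $b_i>0$. The mechanism then assigns her an interval $I_i=[-l_i,r_i]$ containing $0$ and a price $\lambda_i\ge0$. Her net purchase $x_i$ must lie in $I_i$, and she pays $p_i=\lambda_ix_i$. She trades according to her true valuation. If $v_i\ge\lambda_i$, she has \emph{demand} $\dem_i=\min\{r_i,B_i/\lambda_i\}$, where $B_i/0=\infty$, and no supply. If $v_i<\lambda_i$, she has \emph{supply} $\min\{l_i,\Gamma_i\}$ and $\dem_i=0$.

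\begin{definition}[Reachability]
A state $x$ with $\sum_ix_i=0$ is \emph{reachable} if nobody buys more than her demand or sells more than her supply, and either every demand is met or every supply is sold.
\end{definition}

As in~\cite[Lemma~2]{ZCXD}, an agent who reaches the end of her interval has finished trading. The traded volume is thus the smaller of total demand and total supply, and it may be divided arbitrarily on the longer side.

\subsubsection*{Agent Utility.}
The \emph{market utility} of agent $i$ is the minimum of $v_ix_i-p_i$ over the reachable states. It is never negative.

\begin{definition}[Truthfulness and Profitability]
A mechanism is \emph{truthful} if the report $b_i=v_i$ maximizes the market utility of each agent $i$ for all valuations and reports of the others. It is \emph{ex post truthful} if this holds whenever the others report their valuations. It is \emph{profitable} if $\sum_ip_i\ge0$ in every reachable state, for all valuations and reports.
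\end{definition}

Truthfulness and profitability are Definitions~3 and~4 of~\cite{ZCXD}. The two notions of truthfulness differ because an agent who has lied may refuse the trade intended for her. The sampling mechanism of~\cite{ZCXD} is truthful, whereas the analysis of its differential pricing mechanism concerns the ex post notion.\footnote{That mechanism is not truthful in the stronger sense. Take a buyer with budget $10$, no endowment, valuation $3/2$ and report $4$, and a holder of one unit with budget $0$ and valuation $2$. Each is quoted the report of the other. The holder earns $0$ by reporting $2$, and earns $2$ by reporting $1$.}

\begin{definition}[Market Liquid Welfare]
The welfare of a state is $\mlw(x)=\sum_i\big(v_i\Gamma_i+\min\{v_ix_i,B_i\}\big)$. Let $\opt$ be its maximum subject to $\sum_ix_i=0$ and $x_i\ge-\Gamma_i$ for all $i$. The welfare $\mlw$ of a mechanism is that of its worst reachable state under truthful reports. The mechanism has \emph{ratio} $\alpha$ on a class of markets if $\mlw\ge\alpha\cdot\opt$ on each of them.
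\end{definition}

A \emph{randomized} mechanism is a distribution over deterministic ones. We require truthfulness (of either kind) and profitability for every realization, and measure welfare in expectation.

\subsubsection*{Large Markets.}
Rank the agents by decreasing valuation, breaking ties in favor of the larger index.

\begin{lemma}[{Optimal Distribution \cite[Lemma~3]{ZCXD}}]\label{lem:opt}
Let the \emph{marginal agent} $\kappa$ be the first agent in the ranking at which the running sum of $\Gamma_i+B_i/v_i$ exceeds $1$. Let $x_i^*=B_i/v_i$ for agents before $\kappa$, let $x_i^*=-\Gamma_i$ for agents after $\kappa$, and choose $x_\kappa^*$ so that $\sum_ix_i^*=0$. Then $x^*$ is feasible and $\mlw(x^*)=\opt$.
\end{lemma}

We write $y_i=\Gamma_i+x_i^*$ for the optimal holdings, $z_i=\max\{x_i^*,0\}$ for the optimal purchases, and $X=\sum_iz_i$ for the optimal volume. By construction,
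\[
v_iz_i\le B_i,\qquad z_i\le y_i,\qquad \sum_iy_i=1,\qquad \opt=\sum_iv_iy_i .
\]
In this notation the large market assumption \cite[Definition~6]{ZCXD} reads as follows.

\begin{definition}[Large Market]
A market is \emph{$\theta$-large} if $v_iy_i\le\theta\cdot\opt$ and $|x_i^*|\le\theta X$ for every agent $i$.
\end{definition}

This definition constrains only the optimal distribution. A large market may contain an agent with an enormous budget, or one who holds most of the resource.

\section{A Profitable Clock Mechanism for Large and General Markets}\label{sec:clock}

This section proves our main result.

\begin{theorem}\label{thm:clock}
For every $\eps>0$ there is a deterministic, truthful and profitable mechanism with the following guarantees.
\begin{enumerate}
\item[(1)] In every market, $\mlw\ge\frac1{1+\eps}\cdot\frac{1-\gamma}2\cdot\opt$.
\item[(2)] In every $\theta$-large market with $\theta\le1/4$, $\mlw\ge\frac1{1+\eps}\big(\frac34-2\theta\big)\opt$.
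\end{enumerate}
There is also a deterministic, truthful and profitable uniform price mechanism that satisfies (1) and (2) with $\eps=0$ whenever the valuations are distinct. Neither mechanism needs to know $\theta$.
\end{theorem}

If $\gamma=1$, we forbid all trade. Then (1) is vacuous. In the setting of (2), the sole holder sells $X\le\theta X$ in the optimum, so $X=0$ and no welfare is lost. From now on assume $\gamma<1$.

\subsection{Mechanism Design}

The mechanism raises a price until the agents who have dropped out can supply a small quota to each remaining agent. Let $\rho=(1-\gamma)/2$, and define
\[
d_i(p)=\min\Big\{\frac{B_i}{4p},\ \rho\Big\},\qquad
\sigma(R)=\Gamma(R)-\max_{j\in R}\Gamma_j,\qquad \sigma(\emptyset)=0 .
\]
The factor $1/4$ stops agents with very high valuations from absorbing resources that add nothing to the objective. The cap $\rho$ limits the demand that is lost when one agent drops out. The function $\sigma$ sets one endowment aside, so that the agent who stops the clock can be excluded.

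An indifferent agent does not sell, so sellers need a price strictly above their valuation even when there are ties. For $\eps>0$ we use the grid $\{(1+\eps)^k:k\in\mathbb Z\}$, and let $e(b)$ be the least grid point strictly above $b$. For $\eps=0$ let $e(b)=b$.

A \emph{time} is a pair $t=(p,h)$ with $p>0$ and $h\in\{0,\dots,2n\}$. Times are ordered lexicographically. Agent $i$ \emph{exits} at time $(b_i,2i-1)$ and is \emph{released} at the later time $(e(b_i),2i)$. No two events are simultaneous, and truthful agents exit in the reverse order of the ranking. Let $A(t)$ be the set of agents who exit strictly after $t$, and $R(t)$ the set of agents released at or before $t$. The \emph{stopping test} at $t=(p,h)$ is
\begin{equation}\label{eq:test}
\sum_{i\in A(t)}d_i(p)\le\sigma(R(t)).
\end{equation}
The left side is non-increasing in $t$ and the right side is non-decreasing. The test fails for small $p$ and holds once everybody has exited. Let $q>0$ be the infimum of the prices at which it holds. The sets at $(q,2n)$ equal those at slightly higher prices, so by continuity the test holds at $(q,2n)$. Hence there is a first time at which it holds.

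The \emph{selling price} $s_j(t)$ of agent $j$ at $t=(p,h)$ is the largest grid point $g$ with $(g,2j)\le t$ if $\eps>0$, and is $p$ if $\eps=0$. In both cases $s_j(t)\le p$.

\begin{algorithm}[ht]
\caption{Clock Mechanism}\label{alg:clock}
\begin{algorithmic}[1]
\Require Reports, budgets and endowments $\{(b_i,B_i,\Gamma_i)\}_{i\in[n]}$, and $\eps\ge0$.
\Ensure Exchange constraints $\{(I_i,\lambda_i)\}_{i\in[n]}$.
\State Let $t^*=(q,h)$ be the first time at which \eqref{eq:test} holds.
\State Let $A=A(t^*)$, let $S$ be the agents released strictly before $t^*$, and let $K=[n]\setminus(A\cup S)$.
\State For $i\in A$ let $r_i=\min\{\mu\,d_i(q),B_i/q\}$, with the least $\mu\ge1$ such that $r(A)=\min\{\Gamma(S),B(A)/q\}$.
\State \Return $([0,r_i],q)$ for $i\in A$; \ $([-\Gamma_j,0],s_j(t^*))$ for $j\in S$; \ $([0,0],q)$ for $k\in K$.
\end{algorithmic}
\end{algorithm}

Write $d_i=d_i(q)$. Let $\xi=d_k$ if some agent $k$ exits exactly at $t^*$, and let $\xi=0$ otherwise.

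\begin{lemma}[Balance]\label{lem:balance}
We have $0\le\Gamma(S)-d(A)\le\xi+\max_{j\in S}\Gamma_j$, where an empty maximum is $0$.
\end{lemma}
\begin{proof}
The set $R(t^*)$ consists of $S$ and at most one more agent, so $d(A)\le\sigma(R(t^*))\le\Gamma(S)$. If $h>0$, the test fails at $(q,h-1)$, which says that $d(A)+\xi>\sigma(S)$. If $h=0$, it fails at slightly lower prices with the same sets $A$ and $S$, so $d(A)\ge\sigma(S)$ by continuity. \qed
\end{proof}

In particular, Step~3 is well defined. The sum $r(A)$ is continuous in $\mu$, equals $d(A)\le\min\{\Gamma(S),B(A)/q\}$ at $\mu=1$, and equals $B(A)/q$ for large $\mu$. We call the outcome \emph{clearing} if $r(A)=\Gamma(S)$. Otherwise $r_i=B_i/q$ for all $i\in A$, and we call it \emph{saturated}.

\subsection{Market Outcomes}

\begin{lemma}[Truthfulness]\label{lem:truth}
For every $\eps\ge0$, Algorithm~\ref{alg:clock} is truthful and profitable.
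\end{lemma}
\begin{proof}
Every unit is bought at price $q$ and sold at a price of at most $q$, which gives profitability.

Fix agent $i$ and arbitrary reports and valuations of the others. Suppose that $i$ reports $b$, and that the clock then stops at $t^*=(q,h)$ with sets $A,S,K$. We show that either her utility is $0$, or the report $v_i$ produces the same constraints for everybody. This suffices because market utility is non-negative. If $i\in K$, her utility is $0$.

Let $i\in A$, so that she cannot sell. If $v_i\le q$, her utility is $0$. If $v_i>q$, she exits after $t^*$ under both reports. The two runs then agree up to $t^*$ and have the same output.

Let $i\in S$, so that she cannot buy. Let $\tau'<t^*$ be her release time under $b$, and let $\tau=(e(v_i),2i)$ be her release time under $v_i$. There are three cases.
\begin{itemize}
\item $\tau<t^*$. The two runs have the same sets from time $\max\{\tau,\tau'\}$ on. The test fails at that time, so by monotonicity it fails at all earlier times in both runs. Both therefore stop at $t^*$ with the same output.
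\item $\tau=t^*$. Then $h=2i$. Only the release of $i$ can occur at such a time, and under $b$ it occurred earlier. So under $b$ the test already holds at $(q,h-1)$, a contradiction.
\item $\tau>t^*$. If $\eps>0$, then $s_i(t^*)$ is a grid point below $e(v_i)$, so it is at most $v_i$. If $\eps=0$, then $s_i(t^*)=q\le v_i$. She does not sell, and her utility is $0$. \qed
\end{itemize}
\end{proof}

For the rest of the section, all reports are truthful, and either $\eps>0$ or the valuations are distinct. Then $v_i\ge q$ for $i\in A$ and $v_i\le q$ for $i\notin A$. Define
\[
W=\sum_{i\in A}\big(v_i\Gamma_i+\min\{v_ir_i,B_i\}\big)+q\,\Gamma(K).
\]

\begin{lemma}\label{lem:outcome}
Every reachable state has welfare at least $W/(1+\eps)$.
\end{lemma}
\begin{proof}
We first check that every $j\in S$ is willing to sell. If $\eps>0$, then $s_j(t^*)\ge e(v_j)>v_j$. If $\eps=0$ and $v_j=q$, then no other agent has an event at price $q$. The test would then already hold when $j$ is released, contradicting $j\in S$. So $v_j<q$.

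The total supply is therefore $\Gamma(S)\ge r(A)$. Each $i\in A$ has demand $r_i$, so she buys exactly $r_i$. An agent $k\in K$ is released no earlier than $t^*$, so $(1+\eps)v_k\ge e(v_k)\ge q$, and she keeps her endowment. The agents in $S$ contribute non-negative amounts. \qed
\end{proof}

\subsection{Approximation Ratio}

Both guarantees rest on comparing a buyer's quota $x$ with her optimal purchase $z$ when the resource is charged at a shadow price.

\begin{lemma}\label{lem:agent}
Let $v\ge\pi>0$, $0\le z\le1$, $vz\le B$ and $0<\rho\le1/2$.
\begin{enumerate}
\item[(1)] If $\min\{\rho,\frac B{4\pi}\}\le x\le\frac B\pi$, then $\min\{vx,B\}-\rho\pi x\ge\rho(v-\pi)z$.
\item[(2)] If $\min\{z,\frac B{4\pi}\}\le x\le\frac B{4\pi}$, then $\min\{vx,B\}-\pi x\ge(\frac34v-\pi)z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We check each term of $\min\{vx,B\}$ separately.

For (1), we have $B-\rho\pi x\ge B/2\ge\rho vz$. If $x\ge\rho$, then $(v-\rho\pi)x\ge\rho(v-\pi)z$. Otherwise $x\ge B/(4\pi)\ge vz/(4\pi)$, and it suffices to note that
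\[
\Big(v-\frac\pi2\Big)\frac v{4\pi}-\frac{v-\pi}2=\frac{2v^2-5\pi v+4\pi^2}{8\pi}>0 .
\]

For (2), we have $B-\pi x\ge\frac34B\ge\frac34vz$. If $x\ge z$, then $(v-\pi)x\ge(\frac34v-\pi)z$. Otherwise $x\ge vz/(4\pi)$, and it suffices to note that
\[
(v-\pi)\frac v{4\pi}-\Big(\frac34v-\pi\Big)=\frac{(v-2\pi)^2}{4\pi}\ge0 .
\]
This proves both parts. \qed
\end{proof}

\begin{lemma}[General Markets]\label{lem:general}
In every market, $W\ge\rho\cdot\opt$.
\end{lemma}
\begin{proof}
Let $P=\sum_{i\in A}(v_i-q)(\Gamma_i+z_i)$. Since $v_i\le q$ outside $A$ and $y_i\le\Gamma_i+z_i$,
\[
\opt=q+\sum_i(v_i-q)y_i\le q+P .
\]
If the outcome is clearing, apply Lemma~\ref{lem:agent}(1) to each $i\in A$ with $\pi=q$ and $x=r_i$. This gives
\[
W\ge q\big(\Gamma(A)+\Gamma(K)+\rho\,\Gamma(S)\big)+\rho P\ge\rho(q+P).
\]
If the outcome is saturated, then $\min\{v_ir_i,B_i\}=B_i\ge qd_i+\rho v_iz_i$ for $i\in A$. Hence
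\[
W\ge q\big(\Gamma(A)+\Gamma(K)+d(A)\big)+\rho P .
\]
By Lemma~\ref{lem:balance}, the sum in parentheses is $1-(\Gamma(S)-d(A))\ge1-\rho-\gamma=\rho$. \qed
\end{proof}

\begin{lemma}[Large Markets]\label{lem:large}
In a $\theta$-large market with $\theta\le1/4$, we have $W\ge(\frac34-2\theta)\opt$.
\end{lemma}
\begin{proof}
In the optimum, the largest holder sells at most $\theta X$ and the others together sell at most $1-\gamma$. Thus $X\le(1-\gamma)/(1-\theta)$, and so $z_i\le\theta X\le\rho$ for every $i$.

Suppose that $0<\pi\le q$, and that numbers $u_i\le r_i$ satisfy $\min\{z_i,B_i/(4\pi)\}\le u_i\le B_i/(4\pi)$ for $i\in A$. Since $0\le y_i-z_i\le\Gamma_i$, Lemma~\ref{lem:agent}(2) gives
\[
v_i\Gamma_i+\min\{v_ir_i,B_i\}-\pi(\Gamma_i+u_i)
\ge(v_i-\pi)\Gamma_i+\big(\tfrac34v_i-\pi\big)z_i\ge\big(\tfrac34v_i-\pi\big)y_i .
\]
Sum over $A$, and use $q\,\Gamma(K)\ge\pi\Gamma(K)$ and $\sum_iy_i=\sum_i\Gamma_i$. We obtain
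\begin{equation}\label{eq:master}
W\ge\tfrac34\opt+\sum_{i\notin A}\big(\pi-\tfrac34v_i\big)y_i-\pi\big(\Gamma(S)-u(A)\big).
\end{equation}

\textbf{Case 1:} at most one agent outside $A$ has $y_i>0$. Then $\sum_{i\notin A}v_iy_i\le\theta\,\opt$. If the outcome is saturated, then $W\ge\sum_{i\in A}(v_i\Gamma_i+B_i)\ge(1-\theta)\opt$. If it is clearing, let $\pi=q/\min\{\mu,4\}$, so that $r_i=\min\{B_i/(4\pi),\mu\rho\}$. As $\mu\rho\ge z_i$, we may take $u=r$ in \eqref{eq:master}. The last term vanishes, and $W\ge\frac34(1-\theta)\opt$.

\textbf{Case 2:} at least two agents outside $A$ have $y_i>0$. We first show that
\begin{equation}\label{eq:xi}
q\xi\le\tfrac14\theta\,\opt .
\end{equation}
This is trivial unless some agent $k$ exits at $t^*$. In that case $k$ is the highest ranked agent outside $A$, and some agent ranked after her has $y_i>0$. So $k$ precedes the marginal agent, and $4q\xi\le B_k=v_kx_k^*\le v_ky_k\le\theta\,\opt$.

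Now take $\pi=q$ and $u=d$ in \eqref{eq:master}. Each term of the sum is at least $qy_i/4$. If $S=\emptyset$, the last term is $0$ by Lemma~\ref{lem:balance}, and we are done. Otherwise let $j$ be a largest holder in $S$, and let $Y=\sum_{i\notin A\cup\{j\}}y_i$. Lemma~\ref{lem:balance} gives
\begin{equation}\label{eq:case2}
W\ge\tfrac34\opt+\tfrac14qY-\tfrac34v_jy_j-q\xi-q(\Gamma_j-y_j).
\end{equation}
We claim that $q(\Gamma_j-y_j)\le\theta(\opt+qY)$. This is clear if $x_j^*\ge0$. If $x_j^*<0$, then $\Gamma_j-y_j=|x_j^*|\le\theta X$. Moreover $z_j=0$, so $qX\le q\,y(A)+qY\le\opt+qY$, which proves the claim. Substituting the claim, \eqref{eq:xi} and $v_jy_j\le\theta\,\opt$ into \eqref{eq:case2} yields
\[
W\ge\big(\tfrac34-2\theta\big)\opt+\big(\tfrac14-\theta\big)qY ,
\]
and the last term is non-negative. \qed
\end{proof}

For $\eps=0$ all prices equal $q$. Theorem~\ref{thm:clock} now follows from Lemmas~\ref{lem:truth}, \ref{lem:outcome}, \ref{lem:general} and~\ref{lem:large}.

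\section{Approaching the Optimum Ex Post in Large Markets}\label{sec:ration}

The optimal purchase $B_i/v_i$ decreases with the valuation, which normally rules out a truthful implementation. Market utility, however, depends only on the purchase that an agent is sure to make. Under ex post truthfulness, this lets us recover almost all of the optimum.

\begin{theorem}\label{thm:ration}
There is a deterministic, ex post truthful and profitable uniform price mechanism that, for every $\theta>0$, has ratio $1-2\sqrt\theta-\theta$ on $\theta$-large markets with distinct valuations.
\end{theorem}

Algorithm~\ref{alg:ration} keeps the supply slightly below the demand, so that any one buyer may be left with nothing. With the optimal purchases as quotas, even a small shortage could shut out many buyers who need little and contribute much. We therefore distribute a fraction $\zeta$ of the volume in proportion to the buyers' contributions.

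\begin{algorithm}[ht]
\caption{Rationing Mechanism}\label{alg:ration}
\begin{algorithmic}[1]
\Require Reports, budgets and endowments $\{(b_i,B_i,\Gamma_i)\}_{i\in[n]}$.
\Ensure Exchange constraints $\{(I_i,\lambda_i)\}_{i\in[n]}$.
\State Compute $\kappa,x^*,z,X$ from the reports by Lemma~\ref{lem:opt}, and let $q=b_\kappa$. If $X=0$, return $([0,0],q)$ for all agents.
\State Let $S$ be the agents ranked after $\kappa$, and let $A=[n]\setminus S$.
\State Let $V=\sum_{i\in A}b_iz_i$ and $\zeta=\big(\max_{i\in A}|x_i^*|/X\big)^{1/2}\in(0,1]$.
\State Let $r_i=(1-\zeta)z_i+\zeta Xb_iz_i/V$ for $i\in A$.
\State Let $T=\min\{\Gamma(S),\,X-\max_{i\in A}r_i\}$, and let $l_j=T\,\Gamma_j/\Gamma(S)$ for $j\in S$ (or $0$ if $\Gamma(S)=0$).
\State \Return $([0,r_i],q)$ for $i\in A$; \ $([-l_j,0],q)$ for $j\in S$.
\end{algorithmic}
\end{algorithm}

Note that $r(A)=X$. Since $b_i\ge q$ on $A$, we have $V\ge qX$ and hence $qr_i\le b_iz_i\le B_i$. So a truthful agent $i\in A$ has demand exactly $r_i$.

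\begin{lemma}\label{lem:rtruth}
Algorithm~\ref{alg:ration} is ex post truthful and profitable.
\end{lemma}
\begin{proof}
The price is uniform, so the payments sum to zero. Suppose that everybody except $i$ is truthful, and consider any report of $i$. If $X=0$, her utility is $0$. If the report places her in $A$, the others demand $X-r_i\ge T$, which is at least the supply. Some reachable state then has $x_i=0$, so her market utility is $0$. If it places her in $S$ and $v_i\ge q$, she does not trade.

It remains to consider $i\in S$ with $v_i<q$. The truthful report then also ranks her after $\kappa$, and leaves the ranking up to $\kappa$ unchanged. The marginal agent, the vector $x^*$ and all constraints are therefore the same under both reports. \qed
\end{proof}

\begin{lemma}\label{lem:rratio}
In a $\theta$-large market with distinct valuations, Algorithm~\ref{alg:ration} has $\mlw\ge(1-2\sqrt\theta-\theta)\opt$.
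\end{lemma}
\begin{proof}
Every agent in $S$ has a valuation below $q$, so each reachable state has $x(A)=T$. We have $X-\Gamma(S)\le|x_\kappa^*|\le\zeta^2X$ and $r_i\le\zeta^2X+\zeta X\theta\,\opt/V$. The unmet demand thus satisfies
\[
X-T\le\zeta^2X+\zeta X\theta\,\opt/V .
\]
Let $i\in A$ have $r_i>0$. Then $\min\{v_ir_i,B_i\}\ge(1-\zeta)v_iz_i$ and $v_iz_i/r_i\le V/(\zeta X)$. By concavity,
\[
\min\{v_ix_i,B_i\}\ge\frac{x_i}{r_i}(1-\zeta)v_iz_i\ge(1-\zeta)v_iz_i-(r_i-x_i)\frac V{\zeta X}.
\]
Agents in $A$ with $r_i=0$ have $z_i=x_i=0$. Summing over $A$,
\[
\mlw(x)\ge\sum_{i\in A}v_i\Gamma_i+(1-\zeta)V-(X-T)\frac V{\zeta X}
\ge\sum_{i\in A}v_i\Gamma_i+V-2\zeta V-\theta\,\opt .
\]
Finally, $V\le\opt\le\sum_{i\in A}v_i\Gamma_i+V$ and $\zeta\le\sqrt\theta$. \qed
\end{proof}

Lemmas~\ref{lem:rtruth} and~\ref{lem:rratio} together give Theorem~\ref{thm:ration}.

\section{Upper Bounds on the Approximation Ratio}\label{sec:upper}

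The bounds in this section allow arbitrary intervals and individual prices.

\begin{theorem}\label{thm:upper}
Let $\theta>0$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(1)] No randomized, ex post truthful and profitable mechanism has a ratio above $1-\gamma$ on markets with largest share $\gamma$.
\item[(2)] No deterministic, truthful and profitable mechanism has a ratio above $1/2$ on markets with largest share at most $\gamma$.
\item[(3)] No randomized, truthful and profitable mechanism has a ratio above $3/4$ on $\theta$-large markets with distinct valuations.
\item[(4)] For an absolute constant $c>0$ and all sufficiently small $\theta$, no randomized ex post truthful mechanism, profitable or not, has a ratio above $1-c\sqrt\theta$ on $\theta$-large markets with distinct valuations.
\end{enumerate}
\end{theorem}

All four proofs use one observation. Fix a deterministic mechanism, an agent with no endowment, and the reports and valuations of the others. For a report $b$, let $\lambda(b)$ be her price, and let $a(b)$ be her least purchase over the reachable states when she is willing to buy. With valuation $v$, her market utility is $(v-\lambda(b))^+a(b)$. Define her \emph{guaranteed purchase} as $g(v)=a(v)$ if $v\ge\lambda(v)$, and $g(v)=0$ otherwise. Her truthful market utility is $U(v)=(v-\lambda(v))g(v)$.

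\begin{lemma}[Monotonicity]\label{lem:mono}
Suppose that the mechanism is truthful, or that it is ex post truthful and the others report truthfully. Then $U(v')\ge U(v)+(v'-v)g(v)$ for all $v,v'>0$, and $g$ is non-decreasing.
\end{lemma}
\begin{proof}
An agent with valuation $v'$ who reports $v$ obtains at least $(v'-\lambda(v))g(v)$, which gives the inequality. Adding the inequality with $v$ and $v'$ exchanged gives $(v'-v)(g(v')-g(v))\ge0$. \qed
\end{proof}

We prove part (1) here. Parts (2)--(4) are proved in Appendix~\ref{app:upper}.

\begin{proof}[of Theorem~\ref{thm:upper}(1)]
Suppose that the ratio is $1-\gamma+2\delta$ with $0<\delta\le1/2$. Fix an integer $J>4/\delta^2$, and let $w_k=(4/\delta^2)^k$ for $0\le k\le J$. The market has one buyer with budget $w_J$ and no endowment, and a large holder with share $\gamma$. The rest of the resource belongs to holders with shares at most $\gamma$ and valuation $1$. All holders have budget $0$. A profile $(v,s)$ lists the valuations of the buyer and the large holder. Let $g(v,s)$ and $U(v,s)$ refer to the buyer. Expectations are over the mechanism.

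Fix $v\in\{w_1,\dots,w_J\}$, so that $\delta v\ge1$. At the profile $(v,\delta v)$ we have $\opt\ge v$ and $\mlw\le v\,g(v,\delta v)+\delta v$. Hence $\E[g(v,\delta v)]\ge1-\gamma+\delta$. In every reachable state the large holder sells at least $g(v,\delta v)-(1-\gamma)$. Whenever this amount is positive, her price exceeds $\delta v$, and the reachable states would be the same if her true valuation were $1$. By ex post truthfulness, her expected market utility at $(v,1)$ is therefore at least $\delta(\delta v-1)$.

At $(v,1)$, consider a reachable state in which the buyer gets exactly $g(v,1)$. The large holder values all resources at $1$ in total, so the money she receives is at least her market utility minus $1$. The other holders make no positive payments. By profitability, the buyer's expected payment satisfies
\[
\E[v\,g(v,1)-U(v,1)]\ge\delta(\delta v-1)-1\ge\delta^2v/2 .
\]
Let $G_k=\E[g(w_k,1)]\in[0,1]$. Lemma~\ref{lem:mono} gives $\E[U(w_k,1)]\ge(w_k-w_{k-1})G_{k-1}$. Thus
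\[
\delta^2w_k/2\le w_k(G_k-G_{k-1})+w_{k-1},
\]
that is, $G_k-G_{k-1}\ge\delta^2/4$ for $1\le k\le J$. Summing gives $G_J>1$, a contradiction. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

For truthful and profitable mechanisms, the best ratio in the large market limit is $3/4$, and the best ratio in general markets lies between $(1-\gamma)/2$ and $1-\gamma$. One deterministic clock mechanism gives both lower bounds, up to an arbitrarily small loss. We have not determined the exact dependence on $\gamma$. In particular, we do not know how far randomization can improve on $1/2$ when endowments are small but budgets are arbitrary. Our results also assume public budgets and endowments, so it remains open whether the multi-parameter guarantee of~\cite[Theorem~3]{ZCXD} can be improved.

\appendix

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}(2)}

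Fix $\eta\in(0,1/2)$, $M>1$ and an integer $m$ with $1/(2m)\le\gamma$. There is one buyer with budget $M$ and no endowment. There are $2m$ holders, each with share $1/(2m)$ and budget $0$. Half of the holders report $\eta$, and the other half report $1$.

In scenario~1 these reports are true. In scenario~2 every holder has valuation $1$. The buyer's price $\lambda(b)$ is the same in both scenarios, and we index $a$, $g$ and $U$ by the scenario. For every report $b$ of the buyer,
\begin{equation}\label{eq:scen}
a_1(b)\le a_2(b)+\tfrac12,\qquad\text{and}\qquad a_2(b)>0\ \Longrightarrow\ \lambda(b)>1 .
\end{equation}
For the first claim, a holder has positive demand only at price $0$, so the holders' demands agree in the two scenarios, while their total supplies differ by at most $1/2$. For the second, every unit sold in scenario~2 earns more than $1$, and only the buyer pays. The claim therefore follows from profitability, applied to a buyer who reports $b$ and is willing to buy.

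Suppose that $g_1(1-\eta)=0$. In scenario~1 with buyer valuation $1-\eta$, we then have $\mlw\le(1+\eta)/2$ and $\opt\ge1-\eta/2$. The ratio is at most $(1+\eta)/(2-\eta)$.

Otherwise let $\delta=\eta\,g_1(1-\eta)>0$. By Lemma~\ref{lem:mono}, $U_1(v)\ge\delta$ for all $v\ge1$. As $g_1\le1$, it follows that $\lambda(v)\le v-\delta$ for all $v\ge1$.

We claim that $a_2(v)=0$ for all $v\ge1$. If not, let $w=\inf\{v\ge1:a_2(v)>0\}$, and choose $v\in[w,w+\delta)$ with $a_2(v)>0$. By \eqref{eq:scen}, $1<\lambda(v)\le v-\delta<w$. In scenario~2, a buyer whose valuation lies strictly between $\lambda(v)$ and $w$ gets $0$ by reporting truthfully, and a positive market utility by reporting $v$. This contradicts truthfulness and proves the claim.

By \eqref{eq:scen}, $a_1(M)\le1/2$. In scenario~1 with buyer valuation $M$, we thus have $\mlw\le M/2+1$ and $\opt\ge M$. In either case the ratio is at most $\max\{\frac{1+\eta}{2-\eta},\frac12+\frac1M\}$, which tends to $1/2$ as $\eta\to0$ and $M\to\infty$. \qed

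\subsection{A Random Large Market}

Parts (3) and (4) use the same construction. Let $m$ be a large even integer, and let $s\in\{m/2,m\}$. For convenience we change the unit so that the total resource is $s$.
\begin{itemize}
\item There are $s$ holders. Holder $j$ has one unit, budget $0$ and valuation $j/m^2$.
\item There are $2m$ buyers with budget $1$ and no endowment. Independently and with equal probability, buyer $i$ has the low valuation $1+i/m^2$ or the high valuation $m+i$.
\end{itemize}
All valuations are distinct. Let $L$ and $H$ be the sets of low and high buyers. The holders contribute at most $1$ to the welfare, and low valuations are at most $1+2/m$. So every reachable state satisfies
\begin{equation}\label{eq:W}
\mlw(x)\le|\{i\in H:x_i>0\}|+\sum_{i\in L}\min\{x_i,1\}+3 .
\end{equation}
Giving $1/m$ to each high buyer uses at most two units. Giving one unit each to as many low buyers as possible then shows that
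\begin{equation}\label{eq:O}
|H|+\min\{|L|,s\}-2\le\opt\le2m+1 ,
\end{equation}
where the upper bound counts all budgets and the holders' contribution.

Let $\mathcal G$ be the event that $|L|,|H|\ge m/2$. By Hoeffding's inequality, $\Pr[\mathcal G]\ge1-2e^{-m/4}$. On $\mathcal G$ we have
\[
\opt\ge X=\min\Big\{s,\sum_{i\in L\cup H}1/v_i\Big\}\ge m/4 ,
\]
while $|x_i^*|\le1$ and $v_iy_i\le1$ for every agent. So on $\mathcal G$ the market is $(4/m)$-large.

\subsection{Proof of Theorem~\ref{thm:upper}(3)}

Let $s=m\ge4/\theta$, and fix a deterministic, truthful and profitable mechanism. For each of the finitely many profiles $b$ of the random market, let
\[
T(b)=\sum_{j:\lambda_j>0}\min\{l_j,\Gamma_j\}.
\]
This bounds the total supply under the reports $b$, whatever the valuations are. Choose $\eta>0$ below every positive price that occurs at these profiles.

If $T(b)>0$, then no agent has both $\lambda_j=0$ and $r_j>0$. Otherwise, if all true valuations were $\eta$, a positive amount would be sold at positive prices and bought for free, contradicting profitability. Now let buyer $i$ have valuation $b_i$, and let all others have valuation $\eta$ but report $b_{-i}$. The supply is $T(b)$, and if it is positive then nobody else has any demand. Her guaranteed purchase is therefore $\min\{\dem_i,T(b)\}$, where $\dem_i$ is also her demand at the truthful profile $b$.

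Let $c_i=\min\{\dem_i,T(b),1\}$. By Lemma~\ref{lem:mono}, $c_i$ does not decrease when $b_i$ changes from low to high. The two values are equally likely and independent of $b_{-i}$, so $\E[c(L)]\le\E[c(H)]$.

At the truthful profile $b$, take a reachable state that serves the high buyers first. Let $\Delta=\big||H|-m\big|$, so that $c(H)\le m+\Delta$ and $\E[\Delta]\le\sqrt m$. The sum $\sum_{i\in L}\min\{x_i,1\}$ is at most $c(L)$. It is also at most $(m-\dem(H))^+\le m+\Delta-c(H)$. Averaging these two bounds and using \eqref{eq:W},
\[
\E[\mlw]\le m+\tfrac12\,\E\big[c(L)+m+\Delta-c(H)\big]+3\le\tfrac32m+O(\sqrt m).
\]
The same bound follows for randomized mechanisms by averaging. By \eqref{eq:O}, $\opt\ge2m-\Delta-2$, so $\E[\opt\cdot\mathbf 1_{\mathcal G}]\ge2m-O(\sqrt m)$. Letting $m\to\infty$ shows that the ratio is at most $3/4$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(4)}

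Let $m=2\lceil2/\theta\rceil$ and $s=m/2$, and fix a deterministic ex post truthful mechanism. At a truthful profile, let $F\ge0$ be the amount by which total demand exceeds total supply, or $0$ if it does not. The guaranteed purchase of buyer $i$ is $g_i=(\dem_i-F)^+$. Define
\[
\Phi=\sum_{i\in H}\min\{g_i,1\}-\sum_{i\in L}\min\{g_i,1\},\qquad
\Lambda=\opt-\mlw+5\ge5 .
\]
As in the previous proof, Lemma~\ref{lem:mono} gives $\E[\Phi]\ge0$. On $\mathcal G$, inequalities \eqref{eq:W} and \eqref{eq:O} show that every reachable state satisfies
\begin{equation}\label{eq:loss}
|\{i\in H:x_i=0\}|+\Big(s-\sum_{i\in L}\min\{x_i,1\}\Big)\le\Lambda .
\end{equation}
The term in parentheses is at least $x(H)$. Hence $\Phi\le g(H)\le x(H)\le\Lambda$ on $\mathcal G$.

Let $\mathcal G'$ be the event that $\mathcal G$ holds and $\Lambda\le\sqrt m/8$. Fix a profile in $\mathcal G'$, and take a reachable state that serves the high buyers first. Since $\Lambda<s$, inequality \eqref{eq:loss} shows that the low buyers get something. So all high demands are met, and $\dem(H)=x(H)\le\Lambda$.

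It follows that at least $|H|/2\ge m/4$ high buyers have demand at most $2\Lambda/|H|\le4\Lambda/m$. Choose $\lfloor\Lambda\rfloor+1\le2\Lambda\le m/4$ of them. Their total demand is at most $8\Lambda^2/m\le1/8$. If $F>1/8$, some reachable state gives all of them nothing, contradicting \eqref{eq:loss}. So $F\le1/8$, and \eqref{eq:loss} gives
\[
\sum_{i\in L}\min\{g_i,1\}\ge\sum_{i\in L}\min\{\dem_i,1\}-\frac{2m}8\ge s-\Lambda-\frac m4=\frac m4-\Lambda .
\]
Thus $\Phi\le2\Lambda-m/4$ on $\mathcal G'$. Since $\Phi\le2m$ always,
\[
0\le\E[\Phi]\le2\,\E[\Lambda\mathbf 1_{\mathcal G}]-\frac m4\Pr[\mathcal G']+4me^{-m/4}.
\]
If $\Pr[\mathcal G']\ge1/4$, this gives $\E[\Lambda\mathbf 1_{\mathcal G}]\ge m/32-o(1)$. Otherwise, for large $m$, the event $\mathcal G\setminus\mathcal G'$ has probability at least $1/2$. In both cases $\E[\Lambda\mathbf 1_{\mathcal G}]\ge\sqrt m/16$ for large $m$.

By averaging, every randomized ex post truthful mechanism has a profile in $\mathcal G$ at which its expected loss is at least $\sqrt m/16-5$. That market is $\theta$-large and has $\opt\le2m+1$, so the ratio is $1-\Omega(1/\sqrt m)=1-\Omega(\sqrt\theta)$. \qed

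\end{document}
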